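# How Much Does Structural Diversity Help in Re-Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

After a small change to a problem instance, the previous optimum can have a low fitness although most of its bits are still right. Doerr, Doerr, and Neumann (GECCO 2019) exploit such a solution by letting selection depend on the Hamming distance to it. We ask whether this structural information achieves anything that a better use of the fitness values could not. For mutation-based algorithms on LeadingOnes, we answer this question with matching upper and lower bounds.

Suppose that the $j$-th target bit changes independently with probability $p_j\le 1/2$, and let $\mu=\sum_j p_j$. When selection sees only fitness values, the best possible expected re-optimization time is $\Theta(\mu n)$. When it also sees the distance to the previous optimum, the best possible time is $\Theta(\sum_j jp_j+n\log(1+\mu))$, and no diversity mechanism improves on this. The gain can be polynomial: there are instances that a simple (1+1)-type algorithm solves in time $O(n\log n)$, while every unary unbiased algorithm needs time $\Omega(n^{3/2}\sqrt{\log n})$. From scratch, in contrast, no diversity mechanism improves even the leading constant.

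## 1 Introduction

Evolutionary algorithms are often run on an instance that differs only slightly from one solved before. The earlier solution $x^{\mathrm{old}}$ is then an obvious starting point. It is less obvious how to preserve what is good about it, since its correct parts may temporarily have no influence on the fitness.

Doerr, Doerr, and Neumann [DDN19] made this difficulty precise. They proved that the (1+1) EA can need quadratic time on LeadingOnes even when started next to the optimum. Their $(\gamma+1)$ REA stores a best solution for each Hamming distance up to $\gamma$ from $x^{\mathrm{old}}$, and it finds an optimum at distance $\delta\le\gamma$ in expected time $O(\gamma\delta n)$. Later work studied this algorithm empirically under frequent changes [BBD22] and analyzed good starting solutions for OneMax [ABD20].

Like most results on diversity (see the survey [Sud20]), the analysis in [DDN19] compares particular algorithms. Lower bounds for whole classes come from black-box complexity. For optimizing LeadingOnes from scratch, $\Omega(n^2)$ bounds are known for unary unbiased algorithms [LW12] and for (1+1) elitist algorithms [DL18]. Neither class contains the REA, whose selection inspects bit strings. With crossover, $O(n\log n)$ evaluations suffice [DJK+11], and diversity is known to make crossover more effective on this function [CL24, LO25]. The unrestricted black-box complexity is $\Theta(n\log\log n)$ [AAD+19]. None of these results says what structural information is worth when it is used for selection alone.

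In this work we keep unbiased mutation as the only variation operator and vary what selection may see. We first show that the distance to $x^{\mathrm{old}}$ permits large mutation rates, because their side effects can be found and undone. This gives a re-optimization time of $O(R+n\log(1+\delta))$, where $R$ is the sum of the positions of the $\delta$ changed bits. For all independent perturbations with probabilities at most $1/2$, we prove that this is optimal among all selection mechanisms, including niching, fitness sharing, and archives of any size.

We then turn to selection based on fitness alone. Our main technical result is that such algorithms pay $\Omega(n)$ evaluations for each boundary between changed and unchanged bits, wherever it lies. This holds on every instance and for arbitrary populations and mutation strengths. To the best of our knowledge, it yields the first polynomial separation on LeadingOnes between selection by Hamming distance and the whole class of unary unbiased algorithms.

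Section 2 describes the setting and our algorithm. Section 3 treats algorithms that use structural information, and Section 4 treats those that do not.

## 2 Mutation-Based Re-Optimization and the Anchored EA

We write $[a..b]=\{a,\dots,b\}$ and $[n]=[1..n]$. We denote the Hamming distance by $H$, the complement of a bit string $x$ by $\bar x$, and the binary logarithm by $\log$. Throughout, $n\ge16$, and all implicit constants are absolute.

The LeadingOnes function with target $z\in\{0,1\}^n$ is
$$f(x)=\max\{i\in[0..n]\mid x_j=z_j\text{ for all }j\le i\}.$$
Our results also hold when the bits are compared in the order of a hidden permutation, with positions numbered in that order. Our algorithms do not use the order, and our lower bounds allow it to be known.

The perturbation is the string $c=x^{\mathrm{old}}\oplus z$. Position $j$ is *changed* if $c_j=1$, and $j<n$ is a *boundary* if $c_j\ne c_{j+1}$. We let $\delta=\sum_jc_j$ and $R=\sum_jjc_j$, and we denote the number of boundaries by $b$.

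A **mutation-based algorithm** starts with $x^0=x^{\mathrm{old}}$ and its fitness. In step $t\ge1$ it selects an earlier search point as parent, together with a strength $r\in[0..n]$. The offspring $x^t$ is obtained by flipping a uniformly random set $M_t$ of $r$ positions, called the *mask*, and is then evaluated. The choice of parent and strength may be randomized, and it may depend on all earlier search points and their fitness values. The re-optimization time $T$ is the first $t$ with $x^t=z$. Thus every offspring is counted, even one that is rejected only because of its bits.

The algorithm is **fitness-based** if it chooses the index of the parent and the strength using only the fitness values, its earlier choices, and its internal randomness. Every unary unbiased operator amounts to a random choice of $r$ [DDY20], so this class contains all unary unbiased algorithms in the sense of [LW12]. The REA is mutation-based, but not fitness-based.

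Our algorithm alternates between climbing with a high mutation rate and cleaning up with the help of $x^{\mathrm{old}}$. As in the REA, the parameter $\gamma$ is meant to be an upper bound on $\delta$. Mutation rates inversely proportional to the LeadingOnes value go back to [BDN10].

**Algorithm 1: The anchored EA with parameter $\gamma\in[n]$.**

1. Set $x\leftarrow x^{\mathrm{old}}$ and $m\leftarrow\lceil n/\gamma\rceil$.
2. *Climbing.* While $f(x)<\min\{m,n\}$, create $y$ from $x$ by standard bit mutation with rate $1/(2m)$, and set $x\leftarrow y$ if $f(y)>f(x)$.
3. If $f(x)=n$, stop.
4. *Cleaning.* Repeat $3n$ times: create $y$ by flipping one random bit of $x$, and set $x\leftarrow y$ if $f(y)\ge f(x)$ and $H(y,x^{\mathrm{old}})<H(x,x^{\mathrm{old}})$.
5. Set $m\leftarrow2m$ and return to line 2.

## 3 Re-Optimizing LeadingOnes with Structural Information

There is a simple fitness-based competitor to the REA. *Strict local search* flips one random bit and accepts only strict improvements. It corrects the changed positions from left to right, in expected time exactly $\delta n$. Structural information therefore has to be measured against this bound.

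A wrong bit in position $j$ can be corrected in $O(j)$ expected steps with a mutation rate of about $1/j$. However, the successful mutation also flips about $n/j$ other bits, most of which do not yet affect the fitness. Our results show that the distance to $x^{\mathrm{old}}$ makes these side effects cheap, whereas without it they cancel the gain.

**Summary of results.** By an *independent perturbation* we mean that the bits $c_j$ are independent with $\Pr[c_j=1]=p_j\le1/2$. We write $\mu=\sum_jp_j$. Algorithms may know the $p_j$, and expectations include the choice of $c$.

**Theorem 1.** *For every independent perturbation, the best possible expected re-optimization time is*

1. *$\Theta\big(\sum_jjp_j+n\log(1+\mu)\big)$ among all mutation-based algorithms,*
2. *$\Theta(\mu n)$ among all fitness-based algorithms.*

*The first bound is attained by a single algorithm that does not know the $p_j$ and uses only fitness values and distances to $x^{\mathrm{old}}$.*

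We prove the first part in this section and the second in Section 4.

When all $p_j$ are equal, the two bounds agree. When $p_j=1/2$ for $j\le\sqrt{n\log n}$ and $p_j=0$ otherwise, they are $\Theta(n\log n)$ and $\Theta(n^{3/2}\sqrt{\log n})$. This ratio of order $\sqrt{n/\log n}$ is the largest possible. Indeed, $j\ge2\sum_{i\le j}p_i$ implies $\sum_jjp_j\ge\mu^2$, so the ratio is always $O(\min\{n/\mu,\ \mu/\log(1+\mu)\})$.

### 3.1 Upper Bound for the Anchored EA

The following guarantee holds for each individual instance. Overestimating $\delta$ costs only an additive term of order $n\log\gamma$.

**Theorem 2.** *On every instance, the anchored EA satisfies*
$$E[T]\le22R+22\,\delta n/\gamma+3n\lceil\log\gamma\rceil.$$
*With restarts, and without knowledge of $\delta$, it achieves $E[T]=O(R+n\log(1+\delta))$.*

*Proof.* Stage $s\ge0$ is the pass through lines 2–5 with $m=m_s:=2^s\lceil n/\gamma\rceil$. Let $m_{-1}=0$, and let $\delta_s$ be the number of changed positions in $[m_{s-1}+1..m_s]$. There are at most $\lceil\log\gamma\rceil$ cleaning phases, which gives the last term of the bound.

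Call position $j$ *damaged* if $x_j\ne z_j=x^{\mathrm{old}}_j$. Let $d_s$ be the maximum over $j$ of the probability that $j$ is damaged at the start of stage $s$. Then $d_0=0$. Let $N_s$ be the number of offspring accepted while climbing in stage $s$. After the algorithm has stopped, nothing is damaged and nothing is accepted.

Whether a climbing step is accepted does not depend on the positions beyond $f(x)+1$. Hence any fixed position becomes damaged in stage $s$ with probability at most $E[N_s]/(2m_s)$. Each accepted step corrects its own position $f(x)+1\in[m_{s-1}+1..m_s]$, which is changed or damaged. Therefore $E[N_s]\le\delta_s+m_sd_s+E[N_s]/2$, that is,
$$E[N_s]\le2\delta_s+2m_sd_s.$$

Cleaning creates no damage, and it accepts every flip of a damaged position. A damaged position thus survives it with probability $(1-1/n)^{3n}\le1/20$. This gives $d_{s+1}\le(2d_s+\delta_s/m_s)/20$, and so
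$$m_{s+1}^2d_{s+1}\le\tfrac25m_s^2d_s+\tfrac15\delta_sm_s.$$
Summing over $s$ yields $\sum_sm_s^2d_s\le\frac13\sum_s\delta_sm_s$.

A climbing step is accepted with probability at least $\frac1{2m_s}(1-\frac1{2m_s})^{m_s}\ge\frac1{4m_s}$. The expected number of climbing steps is consequently at most
$$\sum_s4m_sE[N_s]\le11\sum_s\delta_sm_s\le11(2R+\delta m_0).$$
Since $m_0\le2n/\gamma$, the first claim follows.

For the second claim, assume $\delta\ge1$. In round $k=0,1,\dots$, we run the algorithm from $x^{\mathrm{old}}$ with $\gamma=\min\{n,2^{2^k}\}$ for at most $200\cdot2^kn$ steps. Once $2^kn\ge R+n\log(1+\delta)$, we have $\gamma\ge\delta$, and the first bound is at most $47\cdot2^kn$. By Markov's inequality, each such round fails with probability at most $1/4$. As the budgets only double, the claim follows. ∎

Taking expectations and applying Jensen's inequality gives the upper bound in the first part of Theorem 1.

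### 3.2 Lower Bound for Arbitrary Selection

We next show that no further structural information helps. Since flipping all bits is an admissible mutation, we treat $z$ and $\bar z$ alike, as is done in [LW12]. Let
$$F(x)=\max\{f(x),f(\bar x)\}.$$
This is the length of the longest prefix on which $x\oplus z$ is constant. A run is on *level* $i$ if the largest $F$-value generated so far is $i$. Let $v_i$ be the probability that the run is ever on level $i$. Our first lemma is an instance of the fitness level method with visit probabilities [DK21]. In all lower bounds we may assume that $T$ is almost surely finite.

**Lemma 1.** *Every mutation-based algorithm satisfies $E[T]\ge\frac12\sum_{i=1}^{n-1}(i+1)v_i$.*

*Proof.* Condition on $z$ and on the entire past. On level $i<n$, for any parent $x$, the string $x\oplus z$ has some number $d\in[1..i]$ of ones in $[i+1]$. To leave the level, the mask must agree on $[i+1]$ with this pattern or with its complement. Patterns with the same number of ones are equally likely, so this has probability at most $2/\binom{i+1}{d}\le2/(i+1)$. A visit to level $i$ thus lasts at least $(i+1)/2$ steps in expectation. ∎

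The second lemma adapts the $\Omega(n\log n)$ bound of [LW12] to a given starting distance. It holds even if the algorithm knows $z$.

**Lemma 2.** *Let $\Delta=\min\{\delta,n-\delta,\lfloor n/3\rfloor\}$. On every instance, every mutation-based algorithm satisfies $E[T]\ge\frac n{36}\ln(1+\Delta)$.*

*Proof.* Let $D$ be the minimum of $\Delta$ and all distances of the points generated so far to $z$ and $\bar z$. Assume $D\ge1$. Any parent has a distance $a\in[D..n-D]$ from $z$.

For a fixed strength, let $\pi(a,k)$ be the probability that the offspring has distance $k$ from $z$. Mutating $x$ into $y$ is as likely as mutating $y$ into $x$, so $\binom na\pi(a,k)=\binom nk\pi(k,a)\le\binom nk$. Hence $D$ decreases by exactly $i\in[D]$ with probability at most
$$2\binom n{D-i}\Big/\binom nD\le2\Big(\frac D{n-D}\Big)^i\le\frac{3D}n\,2^{1-i}.$$
In this case the potential $\sum_{k=1}^D1/k$ decreases by at most $i/(D-i+1)\le i^2/D$. Its expected decrease per step is therefore at most $\frac3n\sum_{i\ge1}i^22^{1-i}=36/n$. The potential starts at a value of at least $\ln(1+\Delta)$ and is zero at time $T$. The additive drift theorem [HY01] gives the claim. ∎

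**Theorem 3.** *For every independent perturbation, every mutation-based algorithm has $E[T]=\Omega\big(\sum_jjp_j+n\log(1+\mu)\big)$.*

*Proof.* We use the argument of [DJW06] that target bits beyond the current level are still random. Let $x$ be the first search point with $F(x)\ge i$. The run up to the creation of $x$ depends on $z$ only through $z_1,\dots,z_i$. The bit $z_{i+1}$ is independent of this part of the run and takes each value with probability at least $p_{i+1}$. Hence $v_i\ge p_{i+1}$, and Lemma 1 gives $E[T]\ge\frac12\sum_{j\ge2}jp_j$.

If $\mu\le8$, then $\Pr[\delta=1]\ge\mu\prod_j(1-p_j)\ge\mu4^{-\mu}=\Omega(\mu)$. If $\mu>8$, then by Chebyshev's inequality we have $|\delta-\mu|\le\mu/2$, and thus $\Delta\ge\mu/2$, with probability at least $1/2$. In both cases Lemma 2 gives $E[T]=\Omega(n\log(1+\mu))$. This also covers the missing term $p_1$. ∎

Higher mutation rates are necessary for any gain over strict local search. Suppose that only standard bit mutation with rate $1/n$ is used. By the argument above, the best fitness equals $i\in[0..n-1]$ at some time with probability at least $p_{i+1}$. Exceeding it requires flipping the first wrong bit of the parent, which has probability $1/n$. Hence $E[T]\ge\mu n$ for every selection mechanism, including that of the REA.

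Optimization from scratch is the case $p_1=\dots=p_n=1/2$, and here we can be more precise. Let $q_i$ be the maximum, over all strengths, of the probability that a mask $M$ satisfies $M\cap[i+1]=\{i+1\}$. Local search that uses a maximizing strength at fitness $i$ is fitness-based and has expected time
$$T_{\mathrm{opt}}=\frac12\sum_{i=0}^{n-1}\frac1{q_i}\approx0.388n^2,$$
see [DW18, Doe19].

**Theorem 4.** *For a uniformly random target, every mutation-based algorithm has $E[T]\ge T_{\mathrm{opt}}-O(n)$.*

*Proof.* We refine the proof of Lemma 1. Since $F(x)=F(\bar x)$, we may assume that the strength is at most $n/2$. If $2\le d\le i-1$, the level is left with probability $O(i^{-2})$. Otherwise one of the two patterns has a single one and the other has $i$ ones, so their total probability is at most $q_i+2^{-i}$.

Standard bit mutation with rate $1/(i+1)$ shows that $q_i\ge1/(e(i+1))$. A visit to level $i$ therefore lasts at least $1/(q_i+O(i^{-2}))\ge1/q_i-O(1)$ steps in expectation. As $v_i\ge1/2$ for all $i\in[n-1]$ and $q_0=1$, the claim follows. ∎

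## 4 Re-Optimizing LeadingOnes with Fitness-Based Selection

We now show that fitness-based algorithms gain at most a constant factor from boundaries being early. The algorithm in the following theorem may be tailored to the instance.

**Theorem 5.** *On every instance with $b$ boundaries, every fitness-based algorithm has $E[T]=\Omega(bn)$.*

For an independent perturbation, $\Pr[c_j\ne c_{j+1}]\ge\max\{p_j,p_{j+1}\}$, and thus $E[b]\ge\mu/2$. Together with strict local search, Theorem 5 therefore proves the second part of Theorem 1.

It also gives an explicit separating instance. Change the positions $2,4,\dots,2\delta$ with $\delta=\lfloor\sqrt{n\log n}\rfloor$. The anchored EA with $\gamma=n$ takes expected time $O(n\log n)$, whereas every fitness-based algorithm needs $\Omega(n^{3/2}\sqrt{\log n})$.

The idea of the proof is that a search point which passes many early boundaries quickly must have inherited many random flips in its tail. These stop it at late positions, where each improvement costs $\Omega(n)$. The difficulty is that an algorithm can learn about hidden bits of a search point by evaluating its descendants, discard the descendants, and continue from the original. We thus have to follow all lines of descent at once.

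### 4.1 Lower Bound for Fitness-Based Selection

Let $h=\lfloor n/8\rfloor$ and $Z=[2h+1..n]$, so that $|Z|\ge3n/4$. We work with $\beta\ge0$ *marked pairs*, which are disjoint sets $\{j,j+1\}\subseteq[2..h]$ with $j$ a boundary. The marked pairs and the remaining single positions partition $[n]$ into *cells*.

The *lineage* of $x^t$ is the sequence of steps that leads from $x^0$ to $x^t$. The *reduced mask* $M'_s$ is $M_s$ if $|M_s|\le n/2$, and $[n]\setminus M_s$ otherwise. The *noise* of a search point $x$ is
$$U(x)=\sum_{s\text{ in the lineage of }x}|M'_s\cap Z|.$$

We fix the internal randomness of the algorithm, let it continue arbitrarily after time $T$, and reveal the masks only as needed. To evaluate $x^t$, we go through the cells from left to right and *expose* the current cell in every mask of the lineage. We stop as soon as $x^t\oplus z$ is non-constant on the cells processed. This determines $F(x^t)$ and $f(x^t)$. Each mask is exposed on a prefix, and within a lineage the earlier masks are exposed at least as far as the later ones.

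All choices of a fitness-based algorithm are functions of the exposed information. The principle of deferred decisions thus gives the following property, which is the only place where we use that the algorithm is fitness-based.

> $(*)$ At any moment, conditional on everything exposed, the unexposed parts of the existing reduced masks are independent. Each is a uniformly random subset, of known size, of the positions not yet exposed in that mask.

*Proof of Theorem 5.* For $1\le b<192$ we have $\Delta\ge1$, and Lemma 2 suffices. Let $b\ge192$.

Assume first that at least $b/2$ boundaries $j$ satisfy $j\ge h$. We mark no pairs. For such a $j$, consider the first search point $x$ with $F(x)\ge j-1$, at the moment when its evaluation has processed $[j-1]$. No mask has been exposed beyond this prefix. For $F(x)\ge j+1$, the string $x\oplus x^{\mathrm{old}}$ must take a prescribed one of the values $01$ and $10$ on $\{j,j+1\}$. By $(*)$, these two values are equally likely. Hence $v_{j-1}+v_j\ge1/2$. It follows that $\sum_{i=h-1}^{n-1}v_i\ge b/8$, and Lemma 1 gives $E[T]\ge bh/16$.

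Otherwise at least $b/2$ boundaries are smaller than $h$, and we can mark $\beta=\lfloor b/192\rfloor$ pairs. Let $t^*=\lfloor\beta n/1536\rfloor$. If $\Pr[T\le t^*]<1/2$, we are done, so assume the contrary. By Lemma 3 below and Markov's inequality, with probability at least $3/4$ all points $x$ with $F(x)\ge h$ that are created by time $t^*$ have $U(x)\ge\beta/2$. With probability at least $1/4$, this holds together with $T\le t^*$.

Fix $i\in[h..2h]$. Consider the first search point $x$ with $F(x)\ge i$, at the moment when its evaluation has processed $[i]$. Again no mask has been exposed beyond this prefix. For the steps $s$ in the lineage of $x$, let $k_s$ be the size of the unexposed part of $M'_s$, and let $K=\sum_sk_s$. The number $K$ is known at this moment. Since $Z$ is unexposed, $K\ge U(x)$, and so $\Pr[K\ge\beta/2]\ge1/4$.

By $(*)$, the sets $M'_s$ contain position $i+1$ independently, with probabilities $\rho_s=k_s/(n-i)\le2/3$. For such probabilities we have $|1-2\rho_s|\le1-\rho_s$. If $K\ge\beta/2$, each value of $x_{i+1}$ therefore has conditional probability at least
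$$\frac12\Big(1-\prod_s|1-2\rho_s|\Big)\ge\frac12\big(1-e^{-\beta/(2n)}\big)\ge\frac\beta{8n}.$$
One of the two values results in $F(x)=i$. Thus $v_i\ge\beta/(32n)$ for all $i\in[h..2h]$, and Lemma 1 gives $E[T]\ge\beta h^2/(64n)=\Omega(bn)$. ∎

### 4.2 Fast Progress Creates Noise

It remains to prove that only $O(t/n)$ marked pairs can be passed in time $t$ without a corresponding amount of noise.

**Lemma 3.** *Let $\beta\le n/192$ and $t\ge0$. For every fitness-based algorithm there is a random variable $A\ge0$ with $E[A]\le192\,t/n$ such that every $x\in\{x^0,\dots,x^t\}$ with $F(x)\ge h$ satisfies $U(x)\ge\beta-A$.*

*Proof.* A mask *splits* a pair if it contains exactly one of its two positions. This property is the same for $M_s$ and $M'_s$. Step $s$ *opens* a marked pair if $M_s$ splits it and no earlier mask in the lineage of $x^s$ does. Let $\ell_s$ be the number of pairs opened by $s$, and let
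$$g_s=\ell_s-|M'_s\cap Z|.$$
If $F(x)\ge h$, then every marked pair is opened exactly once in the lineage of $x$. The values $g_s$ along this lineage then sum to $\beta-U(x)$.

**Weights.** Give $x^0$ the weight $1$. If the parent in step $s$ has weight $w_s$, give $x^s$ the weight $\min\{1,w_s2^{g_s}\}$. Let
$$a_s=w_s2^{g_s}\,\mathbf 1[\ell_s\ge1].$$
These quantities are functions of the complete masks in the lineage of $x^s$, whether exposed or not.

In step $s$, the logarithm of the weight changes by $g_s-\max\{0,\log(w_s2^{g_s})\}$. The maximum is positive only if $\ell_s\ge1$, so it is at most $a_s$. Since weights start at $1$ and never exceed $1$, every lineage $L$ satisfies
$$\sum_{s\in L}g_s\le\sum_{s\in L}a_s.\tag{1}$$
The weight itself changes by at most $a_s-\frac12w_s\mathbf 1[g_s<0]$ and stays in $(0,1]$. Hence every set $S$ of consecutive steps of a lineage satisfies
$$\sum_{s\in S}w_s\mathbf 1[g_s<0]\le2+2\sum_{s\in S}a_s.\tag{2}$$

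Call a step *discovered* once its mask has been exposed on a pair that it opens. Whether a step is discovered can be read off from the exposed information. Let $A$ be the sum of $a_s$ over all steps discovered by the end of the evaluation of $x^t$. If one of the evaluated points $x$ has $F(x)\ge h$, then all steps with $a_s>0$ in its lineage are discovered. By (1), we have $\beta-U(x)\le A$. It remains to bound $E[A]$.

**Probes.** A *probe* is the processing of a marked pair $P$ during the evaluation of one of $x^1,\dots,x^t$. Its *segment* $S$ consists of those steps of the current lineage whose masks were not yet exposed on $P$. These steps form a final part of the lineage, and their masks are exposed exactly on the positions before $P$. The probe is *live* if no mask of the lineage outside $S$ splits $P$. This is known before the probe. Steps can be discovered only in live probes.

For the evaluation to continue after a live probe, the XOR of the masks in $S$ must take a prescribed one of the values $01$ and $10$ on $P$. By $(*)$, this has conditional probability at most $1/2$. Each evaluation thus contains at most two live probes in expectation, and the expected total number is at most $2t$.

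**One step of a segment.** Condition on everything exposed before a live probe with pair $P$ and segment $S$. Let $s\in S$ be undiscovered. For the moment, condition also on the complete masks of the earlier steps in its lineage, which fixes $w_s$. By $(*)$, the unexposed part $Y$ of $M'_s$ is a uniformly random $k$-subset of the $N\ge7n/8$ positions from $P$ onwards, with $k$ known. If $k=0$, then $a_s=0$. Assume $k\ge1$.

Let $\varphi(j)=2$ for positions in marked pairs, $\varphi(j)=1/2$ for $j\in Z$, and $\varphi(j)=1$ otherwise. Since $s$ opens no pair before $P$, we have $2^{g_s}\le\prod_{j\in Y}\varphi(j)$. The mean of $\varphi$ over the $N$ positions is at most $1-\frac38+\frac{2\beta}n\le\frac23$, and this remains true when one marked position is removed.

By Maclaurin's inequality, the expected product of $k$ non-negative numbers drawn without replacement from a list is at most the $k$-th power of the mean of the list. Hence $\Pr[g_s\ge0]\le E[2^{g_s}]\le2/3$. Moreover, for each unexposed marked position $j$,
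$$E\big[2^{g_s}\mathbf 1[j\in Y]\big]\le\frac kN\cdot2\cdot\Big(\frac23\Big)^{k-1}\le\frac4n.$$
To open a pair, $Y$ must contain one of its two positions. We conclude that
$$\Pr[g_s<0]\ge\frac13,\qquad E\big[a_s\mathbf 1[s\text{ opens }P]\big]\le\frac{8w_s}n,\qquad E[a_s]\le\frac{8\beta w_s}n.\tag{3}$$

**Summing up.** Write $E'$ for the expectation conditional only on what was exposed before the probe. Let $W$ be the sum of $w_s$ over the undiscovered steps $s\in S$ with $k\ge1$. Let $A_S$ be the sum of $a_s$ over the steps $s\in S$ that are already discovered. From (2) and (3) we obtain
$$\tfrac13E'[W]\le2+2E'[A_S]+\frac{16\beta}nE'[W].$$
Since $16\beta/n\le1/12$, this gives $E'[W]\le8(1+E'[A_S])$. By the middle estimate in (3), the steps newly discovered in this probe contribute at most
$$\frac8nE'[W]\le\frac{64}n\big(1+E'[A_S]\big)$$
to $A$ in conditional expectation.

For each marked pair, a step belongs to the segment of at most one probe. The sum of $A_S$ over all live probes is therefore at most $\beta A$. Summing over the live probes and taking expectations yields
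$$E[A]\le\frac{64}n\big(2t+\beta E[A]\big)\le\frac{128\,t}n+\frac13E[A].$$
As $A\le t2^\beta$ is bounded, it follows that $E[A]\le192\,t/n$. ∎

## 5 Conclusions

We have determined, up to constant factors, what structural information is worth to mutation-based algorithms that re-optimize LeadingOnes after an independent perturbation. If all bits are equally likely to change, strict local search is already asymptotically optimal. If the changes concentrate on early positions, the distance to the previous solution can give a speed-up of order up to $\sqrt{n/\log n}$ over every fitness-based algorithm. This single number, the one used by the REA of [DDN19], is asymptotically as useful as full access to all search points.

For individual instances, our bounds on fitness-based algorithms match when $b=\Omega(\delta)$. We leave open whether $\Omega(\delta n)$ steps are also needed when $\delta\le n/2$ changed positions form a few long blocks.

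## References

[AAD+19] P. Afshani, M. Agrawal, B. Doerr, C. Doerr, K. G. Larsen, K. Mehlhorn. The query complexity of a permutation-based variant of Mastermind. *Discrete Applied Mathematics* 260, 2019.

[ABD20] D. Antipov, M. Buzdalov, B. Doerr. First steps towards a runtime analysis when starting with a good solution. *PPSN* 2020.

[BBD22] N. Bulanova, A. Buzdalova, C. Doerr. Fast re-optimization of LeadingOnes with frequent changes. *CEC* 2022.

[BDN10] S. Böttcher, B. Doerr, F. Neumann. Optimal fixed and adaptive mutation rates for the LeadingOnes problem. *PPSN* 2010.

[CL24] S. Cerf, J. Lengler. How population diversity influences the efficiency of crossover. arXiv:2404.12268, 2024.

[DDN19] B. Doerr, C. Doerr, F. Neumann. Fast re-optimization via structural diversity. *GECCO* 2019.

[DDY20] B. Doerr, C. Doerr, J. Yang. Optimal parameter choices via precise black-box analysis. *Theoretical Computer Science* 801, 2020.

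[DJK+11] B. Doerr, D. Johannsen, T. Kötzing, P. K. Lehre, M. Wagner, C. Winzen. Faster black-box algorithms through higher arity operators. *FOGA* 2011.

[DJW06] S. Droste, T. Jansen, I. Wegener. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems* 39, 2006.

[DK21] B. Doerr, T. Kötzing. Lower bounds from fitness levels made easy. *GECCO* 2021.

[DL18] C. Doerr, J. Lengler. The (1+1) elitist black-box complexity of LeadingOnes. *Algorithmica* 80, 2018.

[Doe19] B. Doerr. Analyzing randomized search heuristics via stochastic domination. *Theoretical Computer Science* 773, 2019.

[DW18] C. Doerr, M. Wagner. On the effectiveness of simple success-based parameter selection mechanisms for two classical discrete black-box optimization benchmark problems. arXiv:1803.01425, 2018.

[HY01] J. He, X. Yao. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence* 127, 2001.

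[LO25] J. Lengler, T. Offermann. Diversity-preserving exploitation of crossover. arXiv:2507.01524, 2025.

[LW12] P. K. Lehre, C. Witt. Black-box search by unbiased variation. *Algorithmica* 64, 2012.

[Sud20] D. Sudholt. The benefits of population diversity in evolutionary algorithms: a survey of rigorous runtime analyses. In *Theory of Evolutionary Computation*, Springer, 2020.
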